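# Sharp Convergence Rates for Complex Images in Three-Dimensional Layered Media

Claude

*Autonomous unpublished manuscript*

**Abstract.** Complex scaling and the discrete complex image method both replace an unbounded layered structure by finitely many free-space sources with complex coordinates. We determine how many sources are needed for the reflected Green's function of a fixed lossless layered medium in three dimensions. The physical source and the targets lie in the half-space of smaller wavenumber, and the sum of their heights is bounded below. If the medium carries a guided or lateral wave, resolving that wave out to range $R$ requires a number of sources proportional to $R$. The lower bound holds for arbitrary locations in $\mathbb C^3$ and arbitrary weights, and explicit sources on the vertical axis attain it. The best uniform error with $n$ sources has exact order $n^{-1/2}$ when there is a guided mode, and $n^{-2}$ when there is only a lateral wave ($n^{-1}$ if a mode is at cutoff). Under the Lipschitz condition of the complex-coordinate fast multipole method, and with polynomially bounded weights, the count rises to $R^2$ up to logarithmic factors. If cylindrical waves may also be used, $O(\log^2(1/\epsilon))$ terms give accuracy $\epsilon$ at all ranges, apart from a logarithmic factor near the axis.

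## 1. Introduction

Integral equation methods for layered media must account for interfaces of infinite extent. One approach discretizes the interfaces after deforming them into complex space, where outgoing fields decay [3, 8, 16]. Another builds the layers into the Green's function and approximates the resulting Sommerfeld integral by spherical waves with complex centers. This is the *discrete complex image method* (DCIM) [1, 6, 9], a discrete counterpart of exact image theory [15] and a standard tool in computational electromagnetics.

Both approaches lead to sums over complex points. Such sums were long awkward for the fast multipole method (FMM), as O'Neil, Greengard and Pataki noted in favor of real images [19]. Goodwill, Greengard, Hoskins, Rachh and Wang [11] have now constructed an FMM for points whose imaginary parts are monotone Lipschitz functions of their real parts. If a layered medium could be replaced by a few such images per source, summation in that medium would reduce to their algorithm. It is therefore natural to ask how many complex sources a layered medium requires.

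In the DCIM the images lie on the vertical axis and are found by exponential fitting. The fits are often excellent near the source and deteriorate at long range, an effect attributed to guided and lateral waves. Remedies include different fitting paths and pole extraction [2, 21], and the use of cylindrical waves [17]. This experience does not tell us whether the fault lies with the fitting procedure, with the restriction to the axis, or with complex sources as such. Off-axis sources form a much richer family: they include Gaussian beams [7] and, as limits, multipoles and evanescent plane waves. Estimates for layered-media FMMs [5, 22] concern a different quantity, the length of an expansion between separated boxes. We know of no earlier lower bound or sharp rate for complex images.

In this paper we answer the question for lossless media in three dimensions, in the half-space of smaller wavenumber and with the sum of the source and target heights at least $h>0$. Constants depend on the medium and on $h$. Suppose that the dominant guided or lateral wave decays like $\rho^{-s}$ at horizontal distance $\rho$, and ask for accuracy $cR^{-s}$ out to range $R$. There are three results.

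1. The least number of complex point sources is of exact order $R$ (Theorems 4.2 and 5.5). The best error at all ranges with $n$ sources is of exact order $n^{-s}$ (Corollary 5.6). No choice of locations, branches or weights improves these orders.
2. If the sources satisfy the geometric assumption of [11], with any fixed Lipschitz constant, and have polynomially bounded weights, the least number is $R^2$ up to logarithmic factors (Theorem 6.1).
3. If cylindrical waves are admitted, $O(\log^2(1/\epsilon))$ terms give error at most $\epsilon\log(2+1/\rho)$ at every range (Theorem 4.3).

The main step is the lower bound in the first result. The wave vectors of evanescent plane waves form a hyperboloid of one sheet, which is ruled by straight lines. On each line, the spectrum of $n$ sources placed anywhere in $\mathbb C^3$ is a sum of $n$ exponentials. We turn this observation into a functional that is supported on a disc, annihilates all the sources exactly, and detects the guided or lateral wave.

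Several ingredients are borrowed. The slow approximation of an interior singularity by exponential sums in one variable is familiar from delay systems [10]. The parametrization by null directions is that of minitwistor geometry [12]. Annihilating polynomials go back to Prony, and sums of squares vanishing at the nodes are a classical device in lower bounds for cubature.

## 2. Background

### 2.1. Complex point sources

We scale lengths so that the upper half-space has wavenumber one. We write $x=(x',z)\in\mathbb R^3$ and $\rho=|x'|$, and the dot product on $\mathbb C^3$ is bilinear. Fix $h>0$ and let

$$S_R=\{\rho<R,\ h<z<3h\}.$$

**Definition 2.1.** A *complex point source* on an open subset of $\mathbb R^3$ is a function $e^{ir}/r$, where $r$ is a continuous, nowhere vanishing square root of $(x-y)\cdot(x-y)$ for some $y\in\mathbb C^3$. An *$n$-source sum* is a linear combination of at most $n$ such functions, with complex weights $\sigma_l$.

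Every such sum solves $(\Delta+1)v=0$. The DCIM uses the *axial* sources $y=(0,0,-a)$. For $\Re(z+a)>0$ they are given by Sommerfeld's identity

$$g_a(x):=\frac{e^{ir}}r=\int_{\mathcal C}e^{-\gamma(z+a)}J_0(\xi\rho)\,d\gamma,\qquad r=\sqrt{\rho^2+(z+a)^2},\quad \Re r>0. \tag{2.1}$$

Here $\xi=\sqrt{1+\gamma^2}$, and the path $\mathcal C$ runs along the axes from $-i$ to $0$ to $+\infty$. Its two legs carry the propagating and the evanescent waves. The function $J_0(\xi\rho)$ is entire in $\gamma$.

### 2.2. The layered medium Green's function

Consider the operator $\nabla\cdot w\nabla+wk^2$, where $w$ and $k$ are positive step functions of height with finitely many jumps. This covers acoustics and the TE and TM potentials of electromagnetics. We take $w=k=1$ above the stack of layers, and $w=w_b$, $k=k_b\ge1$ below it. Every such medium has this form after rescaling and choosing which side is up.

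For a source and a target above the stack, the reflected part of the Green's function is $u/4\pi$, where [4, Ch. 2]

$$u(x)=\int_{\mathcal C}F(\gamma)e^{-\gamma z}J_0(\xi\rho)\,d\gamma . \tag{2.2}$$

Here $F$ is the reflection coefficient, $z$ is the sum of the two heights, and $\mathcal C$ is indented below the real singularities of $F$. Our results use only the following properties.

**Assumption 2.1.** There are $\delta\in(0,1)$ and distinct points $\gamma_1,\dots,\gamma_N>0$, with $N\ge0$, such that $F$ is holomorphic on the half-strip

$$\Pi=\{\Re\gamma\ge-\delta,\ -1-\delta\le\Im\gamma\le\delta\}$$

cut vertically upward from each $\gamma_j$, and is bounded at infinity in $\Pi$. Near $\gamma_j$,

$$F=P_j+(\gamma-\gamma_j)^{\beta_j-1}Q_j,\qquad \beta_j\in\{0,\tfrac12,\tfrac32\}, \tag{2.3}$$

where $P_j$ and $Q_j$ are holomorphic and $Q_j(\gamma_j)\neq0$.

After decreasing $\delta$, we may assume that $\gamma_j\ge4\delta$ and that (2.3) holds on disjoint discs of radius $2\delta$. We set

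$$\xi_j=\sqrt{1+\gamma_j^2},\qquad s_j=\beta_j+\tfrac12,\qquad s=\min_j s_j .$$

Unless stated otherwise, positive constants $c$ and $C$ depend only on $F$ and $h$.

**Lemma 2.1.** *The reflection coefficient satisfies Assumption 2.1. Each guided mode gives a point with $\beta_j=0$. If $k_b>1$, there is one further point, $\gamma_b=\sqrt{k_b^2-1}$. Its exponent is $1/2$ if a mode is exactly at cutoff, and $3/2$ otherwise.*

*Proof.* Let the stack occupy $[-H,0]$. For $\gamma$ in the closed fourth quadrant, take $\zeta=\sqrt{\gamma^2-\gamma_b^2}$ in the same quadrant, and solve

$$(wU')'+w(k^2-1-\gamma^2)U=0,\qquad U(-H)=1,\quad (wU')(-H)=w_b\zeta .$$

Then $F=\Delta_-/\Delta_+$, where $\Delta_\pm=\gamma U(0)\pm(wU')(0)$. If $\Delta_+=0$, multiplication by $\bar U$ and integration give

$$\Im(\gamma^2)\int_{-H}^0w|U|^2+|U(0)|^2\,\Im\gamma+w_b\,\Im\zeta=0 .$$

All three terms are nonpositive, so $\zeta$ is real and $\gamma\ge\gamma_b$.

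The zeros with $\gamma>\gamma_b$ are the guided modes. There $\Delta_-=2\gamma U(0)\ne0$, so they are poles of $F$. They are simple, being poles of a self-adjoint resolvent kernel. If $\gamma_b=0$, then $F$ is meromorphic at $0$. Conservation of flux gives $|F|\le1$ on the negative imaginary axis, so $0$ is a regular point.

Suppose that $\gamma_b>0$. We have $\Delta_\pm=A_\pm+\zeta B_\pm$ with $A_\pm,B_\pm$ entire in $\gamma$. Constancy of the Wronskian gives $A_+B_--A_-B_+=-2w_b\gamma$. Near $\gamma_b$, the variable $\gamma$ is an even holomorphic function of $\zeta$. If $A_+(\gamma_b)\ne0$, then $F$ is holomorphic in $\zeta$ with nonzero derivative at $\zeta=0$. If $A_+(\gamma_b)=0$, which is the cutoff case, then $F$ has a simple pole in $\zeta$. Separating even and odd parts gives (2.3).

Finally, as $\Re\gamma\to\infty$ with $\Im\gamma$ bounded, reflections from the lower interfaces are exponentially small and $F$ has a finite limit. Compactness now provides $\delta$. ∎

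## 3. Analytic preliminaries

### 3.1. Axial sources and the far field

**Lemma 3.1.** *In (2.1), let $Z=z+\Re a>0$ and $b=\Im a$. Then $\Re r\ge Z$, the sign of $\Im r$ is that of $b$, and $|b|-\rho\le|\Im r|\le|b|$. In particular,*

$$|g_a|\le e^{|b|}/Z\quad\text{for all }b,\qquad |g_a|\le e^{-(b-\rho)_+}/Z\quad\text{for }b\ge0. \tag{3.1}$$

*Proof.* The case $b=0$ is clear. Otherwise write $r=X+iY$, so that $XY=Zb$ and $X^2-Y^2=\rho^2+Z^2-b^2$. These give $(X^2+b^2)(b^2-Y^2)=b^2\rho^2$. Hence $0\le b^2-Y^2\le\rho^2$, and the claims follow. ∎

With $\rho=1$, the lemma also applies to $\xi=\sqrt{1+\gamma^2}$ for $\Re\gamma>0$. The next expansion is classical and explains the exponents $s_j$.

**Lemma 3.2.** *If $N\ge1$, then on the plane $z=2h$, as $\rho\to\infty$,*

$$u=\sum_{j=1}^N u_je^{i\xi_j\rho}\rho^{-s_j}+e^{i\rho}\big(u'\rho^{-1}+u''\rho^{-2}\big)+O(\rho^{-s-1}),$$

*with constant coefficients and $u_j\neq0$.*

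*Proof.* On this plane, $u$ is a multiple of the two-dimensional Fourier transform of the radial distribution $Fe^{-2h\gamma}/\gamma$. That distribution decays rapidly and is smooth except on the circles $\xi=\xi_*\in\{1,\xi_1,\dots,\xi_N\}$. Near each circle it is a convergent series in powers $(\xi-\xi_*-i0)^{\beta-1}$, with $2\beta\in\mathbb Z$.

Localize near the circle and insert the large-argument expansion of $J_0$. By [14, Ch. 4], each power contributes $e^{i\xi_*\rho}\rho^{-\beta-1/2}$ times an asymptotic series in $1/\rho$. The leading coefficient is nonzero unless $\beta$ is a positive integer, in which case the power is smooth. At $\xi_*=1$ the nonsmooth powers have $\beta=\frac12,\frac32,\dots$. ∎

### 3.2. Quadrature and cutoffs

A *panel* is a segment in $\mathbb C$. Its *disc* has the same center and radius equal to the length of the panel.

**Lemma 3.3.** *Let $\nu$ be a finite complex measure on a panel, and let $a_1,\dots,a_m$ be the Chebyshev points of the panel. There are weights with $\sum|\sigma_l|\le Cm\|\nu\|$ such that*

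$$\Big|\int f\,d\nu-\sum_l\sigma_lf(a_l)\Big|\le C2^{-m}\|\nu\|\sup|f|$$

*for every bounded holomorphic function $f$ on its disc.*

*Proof.* Integrate the Chebyshev interpolant of $f$. The disc contains the Bernstein ellipse of parameter $2$, so the interpolation error is at most $C2^{-m}\sup|f|$ [20, Thm. 8.2]. The bound on the weights follows from that on the Lebesgue constant. ∎

Following [13, §1.3], let $\mu_{M,\ell}$ be the $M$-fold convolution of the uniform probability measure on $[0,\ell/M]$. It is supported in $[0,\ell]$. With $\hat\mu(t)=\int e^{-itb}d\mu(b)$, direct calculation gives

$$|\hat\mu_{M,\ell}(t)|\le e^{\ell(\Im t)_+}\min\Big(1,\frac{2M}{\ell|t|}\Big)^M,\qquad \|(f*\mu_{M,\ell})^{(l)}\|_\infty\le\Big(\frac{2M}\ell\Big)^l\|f\|_\infty\quad(l\le M). \tag{3.2}$$

## 4. Expansions in axial images

In this section we replace $F$ by $Fe^{-\gamma h/2}$, $z$ by $z-h/2$, and $h$ by $h/2$. This merely moves the origin along the axis, and it allows us to assume that $F$ decays exponentially in $\Pi$.

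### 4.1. Line images

Cauchy's formula on the cut half-strip gives

$$F(\gamma)=\int\frac{d\nu(\gamma')}{\gamma-\gamma'},\qquad \nu=\nu_{\rm top}+\nu_{\rm left}+\nu_{\rm bot}+\nu_* .$$

The first three measures are finite and are carried by the sides of $\Pi$. The measure $\nu_*$ has a point mass at each pole, and a density of size $O(|\gamma'-\gamma_j|^{\beta_j-1})$ on each remaining cut. Define the entire function $W(a)=\int e^{\gamma'a}d\nu_*(\gamma')$. For $N\geq 1$ we have

$$|W(a)|\le Ce^{C\Re a}\quad(\Re a,\Im a\ge0),\qquad \int e^{-B\Im\gamma'}d|\nu_*|\le CB^{1/2-s}\quad(B\ge1). \tag{4.1}$$

**Lemma 4.1.** *For each $p\ge1$ there is a sum $v_0$ of $O(p^2)$ axial sources, with $\sum|\sigma_l|\le Cp$, such that*

$$\Big|u-v_0-\int_0^{i\infty}W(a)g_a\,da\Big|\le e^{-p}\qquad\text{for }z\ge h .$$

*Proof.* Move $\mathcal C$ to the half-line from $-i$ to $\infty-i$. On it we have $(\gamma-\gamma')^{-1}=\int e^{-(\gamma-\gamma')a}da$. The integral is taken along $i\mathbb R_+$ for $\nu_{\rm top}$ and $\nu_*$, along $\mathbb R_+$ for $\nu_{\rm left}$, and along $-i\mathbb R_+$ for $\nu_{\rm bot}$. By Fubini's theorem and (2.1), $u$ is a sum of four line integrals of $g_a$.

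The densities from the top and left sides are $O(e^{-\delta|a|})$, and that from the bottom is $O(e^{-(1+\delta)|a|})$. By (3.1), these three integrands are $O(e^{-\delta|a|})$ uniformly for $z\ge h$. Truncate them at $|a|=Cp$ and use $O(p)$ panels of length $h/4$. On their discs $|g_a|\le e^{Cp}$, so Lemma 3.3 with $m=O(p)$ proves the claim. ∎

We truncate the remaining integral by averaging over its upper limit. For a probability measure $\mu$ on $[B,2B]$, write it as $u_\mu+T_\mu$, where

$$u_\mu=\int d\mu(b)\int_0^{ib}Wg_a\,da,\qquad T_\mu=\int d\mu(b)\int_{ib}^{i\infty}Wg_a\,da .$$

Reversing the calculation above gives

$$T_\mu=\int d\nu_*(\gamma')\int_{\mathcal C}\frac{\hat\mu(\gamma-\gamma')}{\gamma-\gamma'}\,e^{-\gamma z}J_0(\xi\rho)\,d\gamma . \tag{4.2}$$

### 4.2. Discrete images

**Theorem 4.2.** *Under Assumption 2.1, let $N\ge1$, $R\ge2$ and $0<\epsilon<1/2$. There is a sum $v$ of at most $C(R+\log^2(1/\epsilon))$ axial sources, with $\sum|\sigma_l|\le(R/\epsilon)^C$, such that for $z\ge h$*

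$$|u-v|\le\epsilon\quad\text{if }\rho\le R,\qquad |u-v|\le\epsilon+CR^{-s}\quad\text{for all }\rho .$$

*Proof.* Let $p=\log(R/\epsilon)+C_0$ with $C_0$ large, let $B=R+p$, and let $\mu$ be uniform on $[B,2B]$. For $\rho\le R$, (3.1) and (4.1) give $|T_\mu|\le Ce^{-p}$.

For $\rho\ge R$, use in (4.2) the path from $-i$ to $-i/\rho$ to $\infty-i/\rho$. There $|\Im\xi|\le1/\rho$, and hence $|J_0(\xi\rho)|\le C|\xi\rho|^{-1/2}$. With $t=\gamma-\gamma'$ we have $|t|\ge1/\rho$ and

$$\Big|\frac{\hat\mu(t)}t\Big|\le e^{-B/\rho}e^{-B\Im\gamma'}\min\Big(\frac1{|t|},\frac2{B|t|^2}\Big).$$

The integral of the last factor against $|\xi|^{-1/2}|d\gamma|$ is at most $C\log(2+\rho/B)$. By (4.1),

$$|T_\mu|\le CB^{1/2-s}\rho^{-1/2}e^{-B/\rho}\log(2+\rho/B)\le CB^{-s}.$$

It remains to discretize

$$u_\mu=\int_0^{iB}Wg_a\,da+\int_{iB}^{2iB}(2+ia/B)Wg_a\,da .$$

Both integrands are holomorphic for $\Re a>-h$. Replace each segment by the other three sides of the rectangle of width $p$ to its right. Divide these sides into panels whose length is at most $(h+\Re a)/4$ at each of their points. This takes $O(1+\log p+B/p)$ panels.

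On the discs of these panels $|g_a|\le Ce^{p}$, and the measures have total variation at most $e^{Cp}$. Lemma 3.3 with $m=O(p)$ therefore gives error $e^{-p}$, with weights of total size $e^{Cp}$. Together with Lemma 4.1, we have used $O(R+p^2)$ sources. Since $\log^2R\le CR$, the theorem follows. ∎

### 4.3. Cylindrical waves

For $\Re\gamma>0$, define the *cylindrical wave* $\mathcal H_\gamma=e^{-\gamma z}H_0^{(1)}(\xi\rho)$ if $\Im\gamma\ge0$. If $\Im\gamma<0$, use $H_0^{(2)}$ instead. By Lemma 3.1,

$$|\mathcal H_\gamma|\le C\log(2+1/\rho)\qquad(z\ge h,\ \rho>0), \tag{4.3}$$

uniformly for $\gamma$ in compact subsets of the right half-plane.

**Theorem 4.3.** *Under Assumption 2.1, for each $0<\epsilon<1/2$ there is a linear combination $v$ of $O(\log^2(1/\epsilon))$ axial sources and cylindrical waves such that*

$$|u-v|\le\epsilon\log(2+1/\rho)\qquad\text{for all }z\ge h,\ \rho>0 .$$

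*Proof.* Let $p=\lceil\log(1/\epsilon)+C_0\rceil$ and $B=2ep/\delta$, and let $\mu$ be the translate of $\mu_{p,B}$ to $[B,2B]$. The integral $u_\mu$ has length $O(p)$, and is discretized with $O(p^2)$ sources as in Lemma 4.1.

In (4.2), fix $\gamma'$ with $\Re\gamma'=\gamma_j$. By (3.2), the part of $\mathcal C$ with $|\Re\gamma-\gamma_j|\ge\delta$ contributes $O(e^{-p})$. On the remaining part, write $2J_0=H_0^{(1)}+H_0^{(2)}$. Move the first term to the upper half, and the second to the lower half, of the boundary of the rectangle $|\Re\gamma-\gamma_j|\le\delta$, $|\Im\gamma|\le2\delta$. This produces the residue term $i\pi\mathcal H_{\gamma'}$. On that boundary $|\gamma-\gamma'|\ge\delta$ and $|\hat\mu|\le e^{Cp}$.

Thus $T_\mu=\int\mathcal H_\gamma\,d\tilde\nu(\gamma)+O(e^{-p})$. The measure $\tilde\nu$ consists of point masses at the poles and a density on finitely many fixed horizontal and vertical segments. The mass of the density within distance $y$ of the real axis is at most $e^{Cp}y^{1/2}$.

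Discard that part for $y=e^{-C'p}$, with $C'$ large. Divide the rest into $O(p)$ panels of length at most $\frac12\min(|\Im\gamma|,\delta)$. On their discs $\mathcal H_\gamma$ is holomorphic in $\gamma$ and satisfies (4.3). Lemma 3.3 with $m=O(p)$, together with Lemma 4.1, completes the proof. ∎

## 5. Lower bounds for arbitrary complex sources

A sum of sources may be enormous or singular outside $S_R$. We therefore need compactly supported functionals that annihilate the sources exactly. In this section we move the origin to $(0,0,2h)$, and write $\mathbb D_T$ for the closed horizontal disc of radius $T$ about it.

### 5.1. Functionals and their symbols

Let

$$\tau(\theta)=(\cos\theta,\sin\theta,i),\qquad \omega(\theta,\gamma)=\tau'(\theta)+\gamma\tau(\theta),\qquad q_y(\theta)=\tau(\theta)\cdot y .$$

Then $\omega\cdot\omega=1$, and $(\theta,\gamma)$ are local coordinates on this complex sphere. The curves of constant $\theta$ are straight lines. The horizontal part $\omega'=(\omega_1,\omega_2)$ satisfies

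$$\omega_1\pm i\omega_2=(\gamma\pm i)e^{\pm i\theta},\qquad \omega'\cdot\omega'=1+\gamma^2,\qquad d\omega_1\wedge d\omega_2=\gamma\,d\gamma\wedge d\theta . \tag{5.1}$$

The *symbol* of a compactly supported distribution $\lambda$ is $\lambda(e^{i\omega\cdot x})$, regarded as a function of $(\theta,\gamma)$. Let $\mathcal E_T$ be the space of entire functions of $\gamma$ bounded by a polynomial in $|\gamma|$ times $e^{T|\Im\gamma|}$. It is preserved by $D=-i\partial_\gamma$.

**Lemma 5.1.** *(a) A distribution $\lambda$ supported in $\mathbb D_T$ acts on Helmholtz solutions near $\mathbb D_T$ by*

$$\lambda(v)=\langle\varphi_0,v\rangle+\langle\varphi_1,\partial_zv\rangle, \tag{5.2}$$

*where $\varphi_0,\varphi_1$ are planar distributions supported in $\mathbb D_T$. Its symbol is $\hat\varphi_0(\omega')-\gamma\hat\varphi_1(\omega')$, where $\hat\varphi(\omega')=\langle\varphi,e^{i\omega'\cdot x'}\rangle$. The symbol determines $\varphi_0$ and $\varphi_1$.*

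*(b) If $f\in\mathcal E_T$ vanishes to order at least $|k|$ at $\pm i$, then $e^{ik\theta}f(\gamma)$ is the symbol of such a distribution.*

*Proof.* (a) The distribution $\lambda$ is a finite sum of planar distributions applied to normal derivatives [13, Thm. 2.3.5]. The Helmholtz equation eliminates all normal derivatives of order two or more. Each real $\omega'$ with $|\omega'|>1$ occurs for two opposite values of $\gamma$. The symbol therefore determines the entire functions $\hat\varphi_0$ and $\hat\varphi_1$.

(b) By (5.1),

$$e^{ik\theta}f=(\omega_1\pm i\omega_2)^{|k|}\tilde f(\gamma),\qquad \tilde f=\frac{f}{(\gamma\pm i)^{|k|}}\in\mathcal E_T, \tag{5.3}$$

where $\pm$ is the sign of $k$. Write $\tilde f=\tilde f_0(\gamma^2)-\gamma\tilde f_1(\gamma^2)$ and substitute $\gamma^2=\omega'\cdot\omega'-1$. The inequality $|\Im\sqrt{m\cdot m}|\le|\Im m|$, applied to $m=(\omega',i)$, gives $|\Im\gamma|\le|\Im\omega'|+1$.

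The two resulting entire functions of $\omega'\in\mathbb C^2$ are thus bounded by a polynomial times $e^{T|\Im\omega'|}$. By the Paley–Wiener–Schwartz theorem [13, Thm. 7.3.1], they are Fourier transforms of distributions supported in $\mathbb D_T$. ∎

Below, a *polynomial* $A(t,\theta)$ is algebraic in $t$ and trigonometric in $\theta$.

**Lemma 5.2.** *Let $A$ have degree at most $m$ in each variable, and let $f\in\mathcal E_T$ vanish to order at least $2m+1$ at $\pm i$. Then $A(D,\theta)f$ is the symbol of a distribution $\lambda$ supported in $\mathbb D_T$. If $t-q_y(\theta)$ divides $A$, then $\lambda$ annihilates every point source at $y$ that is defined near $\mathbb D_T$.*

*Proof.* The first claim follows from Lemma 5.1(b). Write $A=(t-q_y)B$, where $B$ also has degree at most $m$ in each variable, and put $\Psi=B(D,\theta)f$. For $l=1,2,3$, the function $\tau_l\Psi$ is the symbol of a distribution $\lambda_l$ supported in $\mathbb D_T$. Define

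$$\tilde\lambda(v)=-\sum_{l=1}^3\lambda_l\big([(x-y)\times\nabla v]_l\big).$$

The gradient of a point source at $y$ is parallel to $x-y$, so $\tilde\lambda$ annihilates it. By Lemma 5.1(a), it suffices to show that $\tilde\lambda$ has symbol $(D-q_y)\Psi$.

The vector fields $\mathcal L=\omega\times\nabla_\omega$ are tangent to the sphere, and

$$-(x-y)\times\nabla e^{i\omega\cdot x}=(\mathcal L+iy\times\omega)e^{i\omega\cdot x}.$$

Hence the symbol of $\tilde\lambda$ is

$$\tau\cdot\mathcal L\Psi+(\mathcal L\cdot\tau)\Psi+i\tau\cdot(y\times\omega)\Psi .$$

Direct calculation gives $\tau\times\omega=-i\tau$, $\tau'\times\omega=i\gamma\tau$ and $\tau\cdot\nabla_\omega=\partial_\gamma$. It follows that

$$\tau\cdot\mathcal L=D,\qquad \mathcal L\cdot\tau=(\tau'\times\omega)\cdot\nabla_\omega\theta=0,\qquad i\tau\cdot(y\times\omega)=-q_y,$$

as required. ∎

### 5.2. Choice of the polynomial and the cutoff

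The product of the factors $t-q_y$ may be exponentially concentrated. We first replace it by a multiple whose mean is comparable to its maximum. For $\Lambda>0$, let

$$I=[\Lambda,2\Lambda],\qquad I'=[(1+\vartheta)\Lambda,(2-\vartheta)\Lambda].$$

The absolute constant $\vartheta>0$ is chosen so that $I\setminus I'$ has mass at most $1/16$ for the Chebyshev probability measure on $I$.

**Lemma 5.3.** *For any $y_1,\dots,y_n\in\mathbb C^3$ there is a polynomial*

$$A=\sum_{l=0}^{4n}\sum_{|k|\le4n}a_{lk}(t/\Lambda)^le^{ik\theta},$$

*divisible by every $t-q_{y_j}$, such that*

$$0\le A\le1\ \text{ on }I\times\mathbb R,\qquad \int_{I'}\langle A\rangle\,dt\ge c\Lambda,\qquad \sum|a_{lk}|\le C^n .$$

*Here $\langle\cdot\rangle$ is the mean over $\theta$, and the constants are absolute.*

*Proof.* Let $V$ be the space of polynomials of degree less than $2n$ in $t$ and at most $2n$ in $\theta$. Give it the inner product of the Chebyshev measure on $I$ times $d\theta/2\pi$. Its standard orthonormal basis consists of functions bounded by $\sqrt2$. Thus every orthonormal family in $V$ satisfies $\sum|f_i|^2\le2\dim V$ on $I\times\mathbb R$.

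The multiples of $\prod_j(t-q_{y_j})$ in $V$ form a subspace of dimension at least $n(2n+1)\ge\frac14\dim V$. For an orthonormal basis $(f_i)$ of this subspace, put

$$A(t,\theta)=\frac1{2\dim V}\sum_if_i(t,\theta)\,\overline{f_i(\bar t,\bar\theta)} .$$

Then $0\le A\le1$ on $I\times\mathbb R$, and the integral of $A$ for the product measure is at least $1/8$. At least $1/16$ of this comes from $I'$, where the Chebyshev density is $O(1/\Lambda)$. This proves the second bound.

Each Fourier coefficient of $A$ has degree at most $4n$ in $t$ and is bounded by one on $I$. It is therefore bounded by $C^n$ on $|t|\le\Lambda$, by Bernstein's growth estimate. Cauchy's inequality gives the last bound. ∎

Fix a singular point $\gamma_0=\gamma_j$ with $s_j=s$, and let $\mathcal X=\mathbb R\cup[-i,i]$.

**Lemma 5.4.** *There are constants $c,C>0$ and $0<\eta\le d\le\delta/3$ with the following property. For every large $\Lambda$, there are a function $\alpha$ with $1_{I'}\le\alpha\le1_I$ and a function $f\in\mathcal E_{C\Lambda}$ vanishing to order at least $\Lambda$ at $\pm i$. With $f_0(\gamma)=\int\alpha(t)e^{it(\gamma-\gamma_0)}dt$, they satisfy:*

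1. *$|f-f_0|\le e^{-c\Lambda}$ if $|\gamma-\gamma_0|\le3d$;*
2. *$|f_0|\le e^{-c\Lambda}$ if $|\gamma-\gamma_0|\ge d$ and $|\Im\gamma|\le2\eta$;*
3. *$|f|\le e^{-c\Lambda}(1+|\gamma|)^{-2}$ if $|\gamma-\gamma_0|\ge d$ and $\operatorname{dist}(\gamma,\mathcal X)\le2\eta$.*

*Proof.* The trigonometric polynomial

$$\Omega(\gamma)=\left(\frac{\cosh(\pi/\gamma_0)-\cos(\pi\gamma/\gamma_0)}{\cosh(\pi/\gamma_0)+1}\right)^{l}$$

maps $\mathbb R$ into $[0,1]$, equals one at $\gamma_0$, and vanishes at $\pm i$. Fix $l$ so large that $|\Omega|\le1/10$ on a neighborhood $\mathcal U\subset\{|\Im\gamma|<2\}$ of $[-i,i]$. Then fix $d\le\delta/3$ such that $|1-\Omega|\le1/10$ for $|\gamma-\gamma_0|\le3d$.

For $k=\lceil10\Lambda\rceil$, let

$$B_k(y)=\sum_{m=k+1}^{2k+1}\binom{2k+1}{m}y^m(1-y)^{2k+1-m}.$$

This polynomial maps $[0,1]$ into itself and satisfies $B_k(y)+B_k(1-y)=1$. Moreover, $|B_k(y)|\le2^{-k}$ for $|y|\le1/10$. The trigonometric polynomial $\chi=B_k(\Omega)$ has degree $O(\Lambda)$ and is bounded by one on $\mathbb R$. Hence $|\chi|\le e^{C_1\Lambda|\Im\gamma|}$ for a constant $C_1$.

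Put $M=\lfloor\vartheta d\Lambda/6\rfloor$, and take

$$\alpha=1_{[\Lambda,(2-\vartheta)\Lambda]}*\mu_{M,\vartheta\Lambda},\qquad f=\chi f_0 .$$

By (3.2),

$$|f_0(\gamma)|\le\Lambda e^{2\Lambda|\Im\gamma|}\min\Big(1,\frac d{3|\gamma-\gamma_0|}\Big)^M .$$

In particular, $f$ has the required type and zeros. Since $2^{-k}\Lambda e^{4\Lambda}$ is exponentially small, we obtain claim 1, and also claim 3 on $\mathcal U$.

Finally, choose $\eta$ so that $2\eta(C_1+2)\le\vartheta d/12$ and $\mathcal U$ contains the closed $2\eta$-neighborhood of $[-i,i]$. For $|\Im\gamma|\le2\eta$ and $|\gamma-\gamma_0|\ge d$, the last factor in the bound for $f_0$ then outweighs both exponentials. This proves claim 2 and the rest of claim 3. ∎

### 5.3. The main estimate

**Theorem 5.5.** *Under Assumption 2.1 with $N\ge1$, there are $c,R_0>0$ with the following property. If $R\ge R_0$ and $v$ is any $n$-source sum on $S_R$ with $n\le cR$, then*

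$$\sup_{S_R}|u-v|\ \ge\ \Big(\frac1{|S_R|}\int_{S_R}|u-v|^2\Big)^{1/2}\ \ge\ cR^{-s}.$$

*Proof.* Take $\Lambda$ to be a fixed multiple of $R$, small enough that the function $f$ of Lemma 5.4 belongs to $\mathcal E_{R/2}$. Suppose that $1\le n\le c_0\Lambda$, with $c_0$ small, and take $A$ from Lemma 5.3 for the source locations of $v$. By Lemma 5.2,

$$\Phi=A(D,\theta)f$$

is the symbol of a distribution $\lambda$ supported in $\mathbb D_{R/2}$, and $\lambda(v)=0$. We compare $\Phi$ with

$$\Phi_0=A(D,\theta)f_0=\int A(t,\theta)\alpha(t)e^{it(\gamma-\gamma_0)}dt .$$

For $l\le4n\le\eta\Lambda$, Cauchy's estimate bounds $(D/\Lambda)^lg$ by the supremum of $|g|$ on a disc of radius $\eta$. Applying $A(D,\theta)$ for real $\theta$ therefore costs at most a factor $C^n$. For $c_0$ small, the three estimates of Lemma 5.4 remain true for $\Phi$ and $\Phi_0$, with a smaller $c$. The first holds for $|\gamma-\gamma_0|\le2d$. The other two hold for $|\gamma-\gamma_0|\ge2d$, with $\eta$ in place of $2\eta$.

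*The norm of $\lambda$.* Write $\lambda$ as in (5.2), and apply (5.3) to each Fourier mode of $\Phi$. On the boundary of the $\eta$-neighborhood of $[-i,i]$, the numbers $|\gamma|$ and $|\gamma\pm i|$ are at least $\eta$. By the maximum principle, the even part of each quotient, and its odd part divided by $\gamma$, are at most $C^ne^{-c\Lambda}$ throughout that neighborhood.

For $c_0$ small, it follows that $|\hat\varphi_0|,|\hat\varphi_1|\le1$ at real $\omega'$ with $|\omega'|^2\le1+\eta^2$. At all other real $\omega'$, we recover $\hat\varphi_0$ and $\hat\varphi_1$ from the two values of $\Phi$, at which $\gamma$ is real and $|\gamma|\ge\eta$. Using (5.1), and Plancherel's theorem first in $x'$ and then in $t$, we obtain

$$\|\varphi_0\|_2^2+\|\varphi_1\|_2^2\le C+C\int_0^{2\pi}\!\!\int_{\mathbb R}|\Phi|^2|\gamma|\,d\gamma\,d\theta\le C+C\int_0^{2\pi}\!\!\int_{\mathbb R}|\Phi_0|^2\,d\gamma\,d\theta\le C\Lambda .$$

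The value and gradient of a Helmholtz solution at a point are controlled by its $L^2$ norm on the ball of radius $h/2$ about that point. Squaring this estimate and integrating over $\mathbb D_{R/2}$ gives

$$|\lambda(u)|=|\lambda(u-v)|\le C\Lambda^{1/2}\|u-v\|_{L^2(S_R)} . \tag{5.4}$$

*The value of $\lambda(u)$.* We have $\langle e^{i\omega\cdot x}\rangle=e^{-\gamma z}J_0(\xi\rho)$ for real $\gamma$, and hence for all $\gamma$. Recalling the shift of origin, we find

$$\lambda(u)=\int_{\mathcal C}F(\gamma)e^{-2h\gamma}\langle\Phi\rangle\,d\gamma .$$

Fix the indentations of $\mathcal C$ within distance $\eta$ of $\mathcal X$. At a cost of $O(e^{-c\Lambda})$, we may keep only the part from $\gamma_0-2d$ to $\gamma_0+2d$ and replace $\Phi$ by $\Phi_0$. At the same cost, we may extend both ends vertically upward to height $\eta$. Call the resulting path $\mathcal C_0$. Then

$$\lambda(u)=\int\langle A\rangle\,\alpha(t)\,b(t)\,dt+O(e^{-c\Lambda}),\qquad b(t)=\int_{\mathcal C_0}F(\gamma)e^{-2h\gamma}e^{it(\gamma-\gamma_0)}d\gamma .$$

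The path $\mathcal C_0$ is a loop around the cut at $\gamma_0$. By (2.3) and Watson's lemma for loop integrals [18, Ch. 4],

$$b(t)=b_0t^{-\beta_j}\big(1+O(1/t)\big).$$

Here $b_0\ne0$, because $Q_j(\gamma_j)\ne0$ and $\beta_j$ is not a positive integer. Since $\langle A\rangle\alpha$ is nonnegative and has integral at least $c\Lambda$, we conclude that $|\lambda(u)|\ge c\Lambda^{1-\beta_j}$ for large $\Lambda$.

Combining this with (5.4) gives $\|u-v\|_{L^2(S_R)}\ge cR^{1/2-\beta_j}=cR^{1-s}$. As $|S_R|=2\pi hR^2$, the theorem follows. ∎

Let $E_n$ be the infimum of $\sup_{z>h}|u-v|$ over all $n$-source sums on the half-space $z>h$, in the original coordinates.

**Corollary 5.6.** *For the media of Section 2.2,*

$$E_n\asymp\begin{cases}n^{-1/2},&\text{if there is a guided mode},\\ n^{-1},&\text{if there is none, }k_b>1,\text{ and a mode is at cutoff},\\ n^{-2},&\text{if there is none, }k_b>1,\text{ and no mode is at cutoff}.\end{cases}$$

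*Axial sources attain these rates. If there is no guided mode and $k_b=1$, then $E_n\le Ce^{-c\sqrt n}$.*

*Proof.* Lemma 2.1 identifies $s$ in the first three cases. For the lower bound, apply Theorem 5.5 with $R$ a large multiple of $n$. For the upper bound, apply Theorem 4.2 with $R$ a small multiple of $n$ and $\epsilon=R^{-s}$. In the last case $W=0$, and Lemma 4.1 applies. ∎

**Remark 5.1.** The proof of Theorem 5.5 uses only a compact part of $S_R$, so the bound passes to locally uniform limits. It therefore covers discretized single and double layer potentials on any complexified surface whose nodes give fields regular on $S_R$. A monopole and a dipole at one node count as two sources.

**Remark 5.2.** If the principal parts at the poles are subtracted from $F$, the remainder still satisfies Assumption 2.1. When $k_b>1$, extracting the guided modes therefore leaves the algebraic rate $n^{-2}$, or $n^{-1}$ at cutoff.

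## 6. Lower bounds for the complex-coordinate FMM

### 6.1. Geometric assumptions

The FMM of [11] requires sources and targets to satisfy $\Im x_k=\psi_k(\Re x_k)$, with each $\psi_k$ nondecreasing and Lipschitz. If the real slab $S_R$ lies in the target set, this implies the following condition. We allow any finite Lipschitz constant $L$.

**Assumption 6.1.** For each source location $y$ and each $x\in S_R$, every coordinate of $x-y$ has the form $t(1+ib)$ with $t\in\mathbb R$ and $0\le b\le L$. The root $r$ is taken in the closed first quadrant.

### 6.2. The number of admissible sources

**Theorem 6.1.** *Let Assumption 2.1 hold with $N\ge1$, and fix $L,K\ge0$. There are $c,R_0>0$, depending also on $L$ and $K$, with the following property. Suppose that $R\ge R_0$, and that an $n$-source sum $v$ on $S_R$ satisfies Assumption 6.1 together with*

$$\sum|\sigma_l|\le R^K,\qquad \sup_{S_R}|u-v|\le cR^{-s}.$$

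*Then $n\ge cR^2/\log^4R$.*

*Conversely, error $R^{-3}$ on $S_R$ is attained by $O(R^2\log^2R)$ real sources with weights bounded by a fixed power of $R$.*

*Proof.* Let $\ell=C_2\log R$, with $C_2$ large, and suppose that $n<R^2/(8\ell^4)$. The discs of radius $\ell^2$ about the horizontal real parts of the sources cannot cover the annulus $R/4\le\rho\le R/2$. Choose an uncovered point $x_0$ of this annulus on the plane $z=2h$.

Take $j$ with $s_j=s$, and put $\kappa_0=\xi_jx_0'/|x_0'|$. With $\chi=1_{[-\ell,0]}*\mu_{M,\ell}$, define

$$\Theta(g)=\ell^{-2}\int_{\mathbb R^2}g(x_0+m)\,e^{-i\kappa_0\cdot m}\chi(m_1)\chi(m_2)\,dm ,$$

where $m$ is a horizontal displacement. Then $|\Theta(g)|\le\sup|g|$. Here and below, the supremum is over the square $m\in[-\ell,\ell]^2$.

Suppose that $g(x_0+m)=e^{i\kappa\cdot m}a(m)$, where $\kappa\in\mathbb C^2$ and $|\kappa-\kappa_0|\ge c$. Suppose also that $a$ is holomorphic on the complex ball $|m|\le3\ell$, with $|a(m)|\asymp|a(0)|$. Integrate by parts $M$ times in a coordinate in which $\kappa-\kappa_0$ is bounded below. By (3.2) and Cauchy's estimate,

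$$|\Theta(g)|\le C(CM/\ell)^M\sup|g|\le Ce^{-c\ell}\sup|g|, \tag{6.1}$$

when $M$ is the integer part of a suitably small multiple of $\ell$.

We claim that (6.1) applies to each source. Put $d=x_0-y$. The squares $d_k^2$ lie in the sector $0\le\arg\le2\arctan L$, whose opening is less than $\pi$. Hence $|r|\ge c|d|\ge c\ell^2$ at $x_0$. Taylor's theorem gives the required form, with the bounded vector $\kappa=(d_1,d_2)/r$. The sector condition also gives

$$|r|^2\,|\kappa\cdot\kappa-\xi_j^2|=\big|\gamma_j^2(d_1^2+d_2^2)+\xi_j^2d_3^2\big|\ge c|d|^2,$$

so $|\kappa-\kappa_0|\ge c$. Since $\Im r\ge0$, each source is bounded by one on the square. Thus $|\Theta(v)|\le CR^Ke^{-c\ell}\le R^{-3}$ when $C_2$ is large.

In Lemma 3.2, estimate (6.1) applies to every displayed wave except the one with wavenumber $\xi_j$. On the square, that wave is a constant multiple of $e^{i\kappa_0\cdot m}$ up to relative error $O(\ell^2/R)$. The remainder is $O(R^{-s-1})$. Therefore $|\Theta(u-v)|\ge\frac12|u_j|R^{-s}$ for large $R$, which contradicts the assumed error bound when $c$ is small.

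For the converse, apply Green's formula to $u$ on the box $[-R-h,R+h]^2\times[h/2,4h]$. By (2.2), its Cauchy data are polynomially bounded in $R$, as one sees by taking indentations of radius $1/R$. Divide the boundary into $O(R^2)$ rectangles whose sides are a small fixed fraction of $h$. Interpolate the kernel on each with $O(\log R)$ Chebyshev points per direction, as in Lemma 3.3. Finally, replace each dipole by a difference of two monopoles at distance $R^{-C}$. ∎

## 7. Discussion and Conclusion

We have determined the order of the number of complex point sources needed for a lossless layered medium in three dimensions, in the half-space of smaller wavenumber. When a guided or lateral wave is present, algebraic convergence is a property of the representation itself. Better fitting or off-axis placement can improve only the constant.

The results also separate the roles of complex images and the complex-coordinate FMM. The optimal images reach imaginary depths of order $R$, while their real depths remain of order $\log R$. By Theorem 6.1, a comparably short sum with polynomially bounded weights cannot satisfy a fixed Lipschitz condition. Within that class, a count of order $R^2$, as in a discretization of the interface at a fixed number of points per wavelength, is optimal up to logarithms. Theorem 4.3 shows how to obtain a count independent of range. Its cylindrical waves factor into functions of the two heights times a two-dimensional Helmholtz kernel.

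Several questions remain. Our estimates are not uniform as $h\to0$, do not identify the optimal constants, and do not cover absorbing media. They concern the size of representations, and we have not analyzed rounding errors or a fast summation scheme for the images. Finally, in the half-space of larger wavenumber the branch point lies among the propagating waves. The real sphere contains no lines, so the argument of Section 5 does not apply to the resulting head wave. The same difficulty arises in two dimensions.
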